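# Crossing Unfoldings Suffice: The Sharp Threshold for Exact Recovery of Latent Convex Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent convex tensor decomposition (LCTD) uses nuclear-norm minimization to split a tensor into components that are low-rank in different unfoldings. We determine when it returns the true components, for every fixed family of unfoldings and for components with uniformly random singular vectors. If two of the unfoldings do not *cross*, recovery fails almost surely. If all pairs cross, optimally weighted LCTD has a sharp phase transition at ranks proportional to the matrix size. The transition lies exactly where it would if the unfoldings were replaced by independent random rotations of the whole tensor space. For example, two square $n\times n$ unfoldings of a fourth-order tensor separate components up to rank about $0.163n$, whereas the known incoherence condition cannot reach rank $\sqrt n$. The proof rests on an asymptotic freeness theorem for dependent operators acting in crossing unfoldings, and on a symmetry argument that excludes spectral outliers.

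## 1 Introduction

Tensor decomposition is useful for discovering hidden structure only if the components it returns are those that generated the data. Convex approaches are attractive because their global optimum can be computed. Among them, LCTD (Tomioka, Hayashi and Kashima 2010) models a tensor as a sum of components, each of low rank in its own unfolding.

The exact-recovery property of LCTD has remained unclear. Tomioka and Suzuki (2013) showed that mixtures over the mode-wise unfoldings are not identifiable. Li et al. (2020) gave a sufficient incoherence condition for recovery. They also proposed to replace unfoldings by arbitrary permutations of the entries, called *reshufflings*, and their experiments use random permutations. The original question is therefore still open: *which unfoldings allow exact recovery, and up to which ranks?*

We answer both parts for random components. The first answer is combinatorial: the bipartitions of the modes must cross pairwise. The second is an explicit threshold, with matching success and failure statements. Although unfoldings are deterministic and highly structured, crossing ones turn out to lose nothing against fully random rotations.

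### 1.1 Related Works

The closest work is Li et al. (2020), whose condition adapts the analysis of Chandrasekaran et al. (2011). Section 4 compares it with our threshold. Square unfoldings were advocated by Mu et al. (2014), and a dimension-scaled latent norm by Wimalawarne, Sugiyama and Tomioka (2014).

Sharp thresholds for convex demixing are known when the components are rotated by independent Haar orthogonal maps (Amelunxen et al. 2014; McCoy and Tropp 2013). Our threshold function comes from that theory, and also appears as a minimax denoising risk (Donoho and Gavish 2014). The demixing proofs use integral geometry and need full rotation invariance, which unfoldings lack.

Asymptotic freeness has been studied for matrices on overlapping tensor factors (Charlesworth and Collins 2021), for flattenings (Dartois, Male and Nechita 2023), and for partial transposes (Nechita and Park 2025). The dominant diagrams of related tensor models are described by Bonzom (2016). We need freeness for operators that depend nonlinearly on one another. To control spectral norms we use the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024). Chen, Garza-Vargas and van Handel (2024) applied it to independent GUE matrices on overlapping factors. We exclude outliers from the resulting expansion by a different argument, based on symmetry.

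Our iteration is a form of orthogonal approximate message passing (Ma and Ping 2017). Building dual certificates by message passing goes back to Bayati, Lelarge and Montanari (2015).

## 2 Latent Convex Tensor Decomposition

We consider real tensors of size $I_1\times\cdots\times I_K$ and put $d=\prod_c I_c$. An *unfolding* is given by a bipartition $S\,|\,S^c$ of the modes into two nonempty *sides*, which index rows and columns. Fix $N\ge2$ distinct bipartitions. Let $\Phi_i$ be the folding map from $m_i\times n_i$ matrices to tensors, and let $\Phi_i^\star$ be its inverse. We observe

$$\mathcal X=\Phi_1(\mathbf A_1^*)+\cdots+\Phi_N(\mathbf A_N^*).\tag{1}$$

For weights $\lambda_i>0$, LCTD solves

$$\min_{\mathbf A_1,\dots,\mathbf A_N}\ \sum_{i=1}^N\lambda_i\sqrt{n_i}\,\|\mathbf A_i\|_*\quad\text{s.t.}\quad\sum_{i=1}^N\Phi_i(\mathbf A_i)=\mathcal X.\tag{2}$$

## 3 Decomposition under Crossing Unfoldings

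### 3.1 Formulation

**Definition 1 (Crossing).** Two unfoldings *cross* if each side of one intersects each side of the other.

**Remark 1.** The unfoldings $12|34$, $13|24$ and $14|23$ cross pairwise. More generally, so do all bipartitions into two sets of $K/2$ modes. An unfolding with a single mode on one side crosses no other.

We write $\mathbf A_i^*=\mathbf U_i\mathbf\Lambda_i\mathbf V_i^\top$. The matrices $\mathbf U_i,\mathbf V_i$ are independent and uniformly distributed among matrices with $r_i\ge1$ orthonormal columns. The positive diagonal matrices $\mathbf\Lambda_i$ are arbitrary.

In asymptotic statements, $K$ and the bipartitions are fixed, $I_c=\iota_cI$ for fixed positive integers $\iota_c$, and $I\to\infty$. We label the sides so that $m_i\le n_i$ for large $I$, and assume

$$m_i/n_i\to\beta_i\in[0,1],\qquad r_i/m_i\to\rho_i\in(0,1).$$

"With high probability" (w.h.p.) means with probability tending to one.

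**Remark 2.** Recovery at given ranks implies recovery at smaller ranks with the same weights. Indeed, a competitor for the truncated components gives a competitor for the full ones, by adding back the deleted terms and using the triangle inequality.

## 4 Exact Recovery with LCTD

**Problem 1.** For which unfoldings and ranks are there weights such that $(\mathbf A_i^*)_i$ is the unique solution of (2)?

Crossing is necessary. The following statement extends the obstruction found by Tomioka and Suzuki (2013).

**Proposition 1.** Suppose that two of the unfoldings do not cross and that all $I_c\ge2$. Then almost surely $(\mathbf A_i^*)_i$ solves (2) for no choice of weights.

To describe the crossing case, we assign a cost to each component.

**Definition 2 (Threshold function).** Let $\pi$ be the limiting singular value distribution of an $(m-r)\times(n-r)$ matrix with independent $\mathcal N(0,1/n)$ entries, as $m\to\infty$, $r/m\to\rho$ and $m/n\to\beta$. Set

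$$D(\theta)=\rho+\beta\rho-\beta\rho^2+\rho\theta^2+(1-\rho)\int(s-\theta)_+^2\,d\pi(s).\tag{3}$$

This strictly convex function has a minimizer $\theta^*>0$. Put $\delta(\rho,\beta)=D(\theta^*)\in(0,1)$.

We write $\theta_i^*$ and $\delta_i$ for the values at $(\rho_i,\beta_i)$. Our main result is the following.

**Theorem 1 (Sharp exact-recovery condition).** Suppose that the unfoldings cross pairwise.

**(a)** If $\sum_i\delta_i<1$, set $\lambda_i=\theta_i^*/\sqrt{1-\delta_i}$. Then w.h.p., for all $\mathbf\Lambda_1,\dots,\mathbf\Lambda_N$, the true components are the unique solution of (2).

**(b)** If $\sum_i\delta_i>1$, then w.h.p., for all $\mathbf\Lambda_1,\dots,\mathbf\Lambda_N$, there is a decomposition of $\mathcal X$ in which every component has strictly smaller nuclear norm than the true one. Hence (2) fails for all weights, even data-dependent ones.

The number $\delta_i$ is the normalized statistical dimension of the descent cone of the nuclear norm. Thus $\sum_i\delta_i=1$ is also the threshold of McCoy and Tropp (2013) for Haar rotations. In two important cases the weights need no tuning.

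**Corollary 1.** Suppose that the unfoldings cross pairwise.

1. If all components have the same shape and rank, the unweighted program has the sharp threshold $N\delta(\rho,\beta)=1$.
2. If all $\beta_i=0$, the scaled latent norm ($\lambda_i\equiv1$) has the sharp threshold $\sum_i\rho_i(2-\rho_i)=1$.

The first claim is immediate. For the second, $\pi$ is the unit mass at $1$, so $\theta^*=1-\rho$ and $1-\delta=(1-\rho)^2$.

Consider an $I\times I\times I\times I$ tensor with square unfoldings of size $n=I^2$. Evaluating (3) numerically places the transition at $r/n\approx0.163$ for two components and at $r/n\approx0.093$ for three.

For comparison, Theorem 2 of Li et al. (2020) requires $\mu_i<1/(3N-2)$. Here $\mu_i$ is the largest spectral norm, in another unfolding, of a tangent vector at $\mathbf A_i^*$ of spectral norm at most one. Take the unfoldings $12|34$ and $13|24$, and the tangent vector $\Phi_1(\mathbf U_1\mathbf U_1^\top)$. The tensor with entries $\mathbf 1_{x_1=x_3}\mathbf 1_{x_2=x_4}/\sqrt n$ is a unit rank-one matrix in the second unfolding, and its inner product with this tangent vector is $r_1/\sqrt n$. Hence $\mu_1\ge r_1/\sqrt n$, and that condition never applies at ranks $r_1\ge\sqrt n/4$.

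All proofs are in the supplementary material.

## 5 Conclusion

For random components, LCTD can recover the decomposition exactly when the unfoldings cross pairwise and $\sum_i\delta_i<1$. It cannot when some pair fails to cross or when $\sum_i\delta_i>1$. The critical window, noisy observations, and a number of unfoldings that grows with $I$ remain to be studied.

---

# Supplementary Material

Tensors are written here as plain capitals. We use $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{S_p}$ for Schatten norms. Constants $c,C$ do not depend on $I$, which is taken sufficiently large.

## A Proof of Proposition 1

Suppose that unfoldings 1 and 2 do not cross. They have disjoint sides $S,S'$, and $S\cup S'$ omits some mode because the bipartitions are distinct. Let $(u,v)$ be the first columns of the two singular frames of $\mathbf A_1^*$, with $u$ on side $S$. Define $(u',v')$ likewise for $\mathbf A_2^*$, with $u'$ on side $S'$.

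For $w$ on the remaining modes, $H=u\otimes u'\otimes w$ is tangent to both fixed-rank manifolds. The derivatives of the two nuclear norms along $H$ are $\langle v,u'\otimes w\rangle$ and $\langle v',u\otimes w\rangle$. Given $u,u'$, these are independent, rotation-invariant, almost surely nonzero functionals of $w$, on a space of dimension at least two. They are therefore almost surely linearly independent.

Choose $w$ so that the first is negative and the second positive. Moving a small positive multiple of $H$ from the second component to the first decreases both nuclear norms. ∎

## B Polynomial Tensors and Local Maps

From now on the unfoldings cross pairwise. We use the following independent inputs.

- A finite list $g$ of standard Gaussian tensors. It contains $G_1,\dots,G_N$ and is enlarged when needed.
- For each $i$, two *multipliers* $a_i\in\mathbb R^{m_i\times m_i}$ and $b_i\in\mathbb R^{n_i\times n_i}$. A multiplier of size $k$ is $(x+x^\top)/\sqrt{2k}$ with $x$ a standard Gaussian matrix.

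The *operations of type $i$*, computed in the $i$-th unfolding, are

$$X\mapsto a_iX,\qquad X\mapsto Xb_i,\qquad (X,Y,Z)\mapsto XY^\top Z/n_i.$$

Let $\mathscr P$ consist of the random tensors obtained from $g$ by finitely many operations of any types and linear combinations, with a recipe independent of $I$. Put $\|X\|_{(i)}=\|\Phi_i^\star X\|/\sqrt{n_i}$, so that $\|X\|_F\le\sqrt d\,\|X\|_{(i)}$.

For odd $h$, let $h_{(i)}(X)$ apply $s\mapsto\sqrt{n_i}\,h(s/\sqrt{n_i})$ to the singular values of $\Phi_i^\star X$. By symmetric dilation, this map is $C^1$ if $h$ is, and it is $L$-Lipschitz in Frobenius norm if $h$ is $L$-Lipschitz.

A *local map of type $i$* is built from its arguments and $G_i$ by linear combinations, multiplication by bounded continuous functions of $a_i$ or $b_i$, and maps $h_{(i)}$ with $h$ odd, $C^1$ and Lipschitz. A *polynomial map of type $i$* is built from its arguments and $G_i$ by linear combinations and operations of type $i$.

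A tensor is *$L$-regular* if, for every value of the multipliers, it is an odd $L$-Lipschitz function of $g$. A tensor $X$ is *tame* if it is $C$-regular and, for every $\varepsilon>0$, there is $X'\in\mathscr P$ such that $X-X'$ coincides w.h.p. with an $\varepsilon$-regular tensor.

Let $\mathscr A_i$ be the unital algebra of random operators on $\mathbb R^d$ generated by operations of type $i$ with all but one argument fixed in $\mathscr P$. It is closed under transposition. Let $\overline{\mathscr A_i}$ consist of the operators $J$ such that each moment of $\|J\|$ is bounded and, for every $\varepsilon>0$, some $J'\in\mathscr A_i$ satisfies $\|J-J'\|\le\varepsilon$ w.h.p.

**Lemma 1.**

(a) If $X$ is $L$-regular, then $\mathbb P(\|X\|_{(i)}>CLt)\le e^{-t^2I}$ for $t\ge1$.

(b) If $X\in\mathscr P$, then $\mathbb E\|X\|_{(i)}^k\le C_X^k$ for $k\le I$. The same bound holds for polynomials in the multipliers.

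(c) Local maps send tame tensors to tame tensors. At tame arguments, the partial derivatives of local or polynomial maps of type $i$ belong to $\overline{\mathscr A_i}$.

(d) For $J$ in the algebra generated by the $\overline{\mathscr A_i}$, the limit $\tau(J)=\lim d^{-1}\mathbb E\operatorname{Tr}J$ exists. If $X,Y$ are tame, or are values of polynomial maps at tame arguments, then $d^{-1}\langle X,Y\rangle$ converges in $L^1$ to a constant $[X,Y]$.

We write $[X]^2=[X,X]$.

*Proof.* For unit vectors $u,v$, the function $u^\top(\Phi_i^\star X)v$ is conditionally centered and $L$-Lipschitz. Gaussian concentration and a net of size $9^{m_i+n_i}$ give (a).

Consider a triple product of type $i$ of tensors that are $L_1$-, $L_2$- and $L_3$-regular. Project each factor onto the ball $\|\cdot\|_{(i)}\le CL_jt$. By (a), this changes nothing outside an event of probability $3e^{-t^2I}$, and the new product is $Ct^2L_1L_2L_3$-regular. Multipliers can likewise be truncated at norm $Ct$. By induction, $\mathbb P(\|X\|_{(i)}>Ct^C)\le Ce^{-t^2I}$ for $X\in\mathscr P$. Integration gives (b).

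For (c), approximate continuous functions uniformly, and odd $C^1$ functions in $C^1$, by polynomials on an interval that contains the relevant spectrum w.h.p. The error is w.h.p. a map with small Lipschitz constant. Then replace the arguments by elements of $\mathscr P$. Multilinearity, the bound on triple products and (a) control this second error, both for values and for derivatives.

In the polynomial case, Wick's formula makes the expectations in (d) Laurent polynomials in $I$. They are bounded by (b), so they converge. A perturbation $\dot x$ changes a multiplier by at most $\sqrt{2/I}\,\|\dot x\|_F$ in spectral norm. Hence the gradient of $d^{-1}\langle X,Y\rangle$ in all Gaussian coordinates has $L^2$ norm $O(I^{-1/2})$, and the Poincaré inequality gives concentration. Approximation and uniform integrability give the general case. ∎

## C Crossing Unfoldings Are Free

Call $J$ *centered* if $\tau(J)=0$. A word $J_1\cdots J_k$ with $J_l\in\overline{\mathscr A_{i_l}}$ is *alternating* if $i_l\ne i_{l+1}$ for all $l<k$.

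**Lemma 2.** Every nonempty alternating word of centered letters has $\tau=0$.

*Proof.* By approximation and linearity, it suffices to treat $\prod_l(M_l-\mathbb EM_l)$, where $M_l$ is a nonconstant monomial in $\mathscr A_{i_l}$. Here $\mathbb EM_l$ is a scalar operator, by invariance under $\prod_cO(I_c)$, and the scalar tends to $\tau(M_l)$.

**Step 1: diagrams.** The trace of $M_1\cdots M_k$ is a *base cycle* of operations with trees attached. The leaves are Gaussian tensors, and each edge carries all $K$ modes. In each term of Wick's formula, two paired leaves become an edge and two paired multipliers become a four-valent vertex. For multipliers of size $w$ we use

$$\mathbb E\,a_{xy}a_{x'y'}=(\mathbf 1_{x=x'}\mathbf 1_{y=y'}+\mathbf 1_{x=y'}\mathbf 1_{y=x'})/w$$

and treat the two summands separately. Triple products are also four-valent vertices.

We obtain a connected 4-regular graph in which each vertex $v$ has a type $i$. At $v$, the modes on one side of unfolding $i$ follow one pairing of the four half-edges, and the other modes follow a second pairing. If mode $c$ forms $f_c$ loops, the term contributes

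$$d^{-1}\prod_cI_c^{f_c}\prod_vw_v^{-1}\tag{4}$$

to the normalized trace. Here $w_v=n_i$ for a triple product, and $w_v$ is the size of the multiplier otherwise.

By inclusion–exclusion, centering removes exactly the terms in which some $M_l$ has all its inputs paired among themselves. We show that every term that does not tend to zero has this property.

**Step 2: counting loops.** Choose a reference pairing at each vertex. At a multiplier vertex, take the pairing followed by the modes on which the multiplier does not act. The graph remains connected when these vertices are resolved in this way. At the triple products, choose between the two pairings so as to minimize the number of loops. There is then one loop, since two different loops meeting at a triple product could be merged.

This loop visits each vertex twice, so we can view the vertices as chords of a circle. Let $B_c$ be the set of vertices at which mode $c$ departs from the reference. Changing one pairing adds at most one loop, so $f_c\le1+|B_c|$. The inequality is strict if $B_c$ contains two interlacing chords: if changing the first splits the loop, then changing the second joins the two parts again.

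At each vertex $v$, the departing modes form one side of its unfolding, of dimension at most $w_v$. Thus (4) is at most $1$, and it is $O(1/I)$ if any of the inequalities is strict. Because the unfoldings cross, any two vertices of different types lie in a common $B_c$. So in a nonvanishing term, chords of different types never interlace.

**Step 3: cuts.** Fix a nonvanishing term. Write $u\sim v$ if no cut with at most two edges separates $u$ from $v$. We claim that $u\sim v$ forces equal types.

Suppose the types differ. The component of $u$ in the interlacing graph has a single type, so it omits $v$. Its endpoints divide the circle into arcs. Every chord outside this component has the whole component on one side, and therefore has both ends in one arc. The two edges bounding the arc that contains $v$ form a cut separating $v$ from $u$. This proves the claim.

Divide the vertex visits along the base cycle into $k$ runs, one for each $M_l$. Some run has no visit equivalent to a visit in another run. To see this, suppose there are equivalent visits $x\sim x'$ in runs $l<l'$, and take $l'-l$ minimal. Then $l'\ge l+2$, since adjacent runs have different types. Suppose that $y$ in run $l+1$ is equivalent to $y'$ in another run. Minimality places $y'$ outside runs $l,\dots,l'$. A two-edge cut separating $x$ from $y$ then separates $\{x,x'\}$ from $\{y,y'\}$. The base cycle would cross this cut four times, which is impossible.

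Finally, a Wick pair joining two different monomials gives a path, possibly of length zero, between their runs that avoids the edges of the base cycle. Together with the two arcs of that cycle, it shows that its endpoints are equivalent. The run found above is therefore paired only with itself. ∎

## D Symmetry Excludes Outliers

**Lemma 3.** Let $M$ be either

(a) $n_i^{-1/2}\Phi_i^\star X$ with $X$ tame, or

(b) a polynomial in bounded continuous functions of the multipliers, acting on $\mathbb R^d$.

Let $k$ be its number of rows, and let $\mathcal N(s)$ be the fraction of its $k$ singular values that exceed $s$. If $e\ge0$ and $\mathbb E\mathcal N(s)\to0$ for every $s>e$, then $\|M\|\le e+\varepsilon$ w.h.p. for every $\varepsilon>0$.

*Proof.* By approximation in spectral norm and Weyl's inequality, we may assume that $X\in\mathscr P$ in (a), and that $M$ is a polynomial in the multipliers in (b). Then $M$ is equivariant under $\prod_cO(I_c)$. Let $\operatorname{tr}h(M)$ denote the average of $h$ over the singular values.

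**Step 1: an expansion.** This step follows the polynomial method cited in Section 1.1. We claim that for bounded smooth even $h$ and every $j$,

$$\mathbb E\operatorname{tr}h(M)=\sum_{l=0}^j\nu_l(h)I^{-l}+O(I^{-j-1})\tag{5}$$

for some coefficients $\nu_l(h)$.

By Lemma 1(b), there is $R$ with $\mathbb E\|M\|^p\le(R/2)^p$ for $p\le I$. In particular, $\mathbb P(\|M\|>R)\le2^{-I}$. Let $T_{2\ell}$ be the Chebyshev polynomial. By Wick's formula and boundedness,

$$\mathbb E\operatorname{tr}T_{2\ell}(M/R)=\varphi_\ell(1/I)$$

for a polynomial $\varphi_\ell$ of degree at most $C\ell$. Since $|T_{2\ell}(x)|\le1+|2x|^{2\ell}$, we have $|\varphi_\ell(1/I)|\le2$ for $I\ge C\ell$.

For $\ell\ge1$, let $L=C'\ell^2$ with $C'$ a large integer. On $[0,1/L]$, Markov's polynomial inequality gives $\sup|\varphi_\ell'|\le2(C\ell)^2L\sup|\varphi_\ell|$, and the points $1/I$ have spacing at most $L^{-2}$. It follows that $\sup|\varphi_\ell|\le4$, and then that $\sup|\varphi_\ell^{(j)}|\le C_j\ell^{4j}$, on this interval.

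Expand $h$ in Chebyshev polynomials on $[-R,R]$. The coefficients decay faster than any power. Truncating at $\ell\le I^{1/3}$ changes the expectation by less than any power of $1/I$; on $\{\|M\|>R\}$ this follows from Cauchy–Schwarz and the moment bound. Taylor's theorem for the remaining $\varphi_\ell$ gives (5).

**Step 2: equivariant polynomials are spread out.** Let $H$ be an equivariant polynomial of degree at most $L$ in the Gaussian coordinates, with the same shape as $M$. Its coefficients may depend on $I$. We claim that

$$\mathbb E\|H\|_{S_4}^4\le C_Lk^{-1}\big(\mathbb E\|H\|_F^2\big)^2.\tag{6}$$

It suffices to treat one Wiener chaos, of degree $l\le L$. Its symmetric kernel $\Theta$ is an invariant tensor, normalized so that $\mathbb E\|H\|_F^2=l!\,\|\Theta\|_F^2$. Write the full Gaussian input as $(x_1+\dots+x_l)/\sqrt l$ with independent copies $x_j$. Then $H$ is the conditional expectation of $l^{l/2}\Theta(x_1,\dots,x_l)$, so by Jensen's inequality we may bound this multilinear form instead.

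For a Gaussian series, Wick's formula and Cauchy–Schwarz give

$$\mathbb E\Big\|\sum_\alpha x_\alpha M_\alpha\Big\|_{S_4}^4\le\Big\|\sum_\alpha M_\alpha M_\alpha^\top\Big\|_F^2+2\Big\|\sum_\alpha M_\alpha^\top M_\alpha\Big\|_F^2.$$

We iterate this inequality, as in Haagerup and Pisier (1993). It remains to bound the $S_4$ norms of the flattenings of $\Theta$ in which each of the $l$ input slots joins either the row index or the column index.

Fix which input occupies each slot. By the first fundamental theorem for orthogonal groups, this block of $\Theta$ is a linear combination of *pairing tensors*, which identify indices of the same mode in pairs. Their number is bounded. After normalization, distinct ones have inner product $O(1/I)$, so the coefficients are $O(\|\Theta\|_F)$.

A flattening of a unit pairing tensor has equal nonzero singular values. Its rank is the product of the dimensions of the pairs that it separates, and the fourth power of its $S_4$ norm is the reciprocal of the rank. It thus suffices to show that the rank is at least $k$.

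A mode with an odd number of indices on the row side must have a separated pair. A Gaussian tensor supplies one index of every mode, and a multiplier supplies zero or two. In case (a), the odd modes therefore form one side of unfolding $i$, so the rank is at least $m_i=k$. In case (b), all modes are odd, so the rank is at least $d=k$. This proves (6).

**Step 3: outliers would have low degree.** Consider smooth even $h$ with $0\le h\le1$ that vanish near $[-e,e]$. By hypothesis, $\nu_0(h)=0$. Suppose that $\nu_j(h)\ne0$ for some such $h$, and take $j\ge1$ minimal. By (5), there are $e<s_1<s_2$ with

$$\mathbb E\mathcal N(s_1)\le CI^{-j},\qquad\mathbb E\mathcal N(s_2)\ge cI^{-j}.$$

Let $\phi$ be smooth and odd, with $|\phi|\le1$, $\phi=0$ on $[0,s_1]$ and $\phi=1$ on $[s_2,\infty)$. Apply it to the singular values to get $H=\phi(M)$. Then $\mathbb E\|H\|_F^2\ge ckI^{-j}$.

Let $\dot M$ and $\dot H$ be the derivatives in the direction of an independent copy of all inputs. The divided differences of $\phi$ are bounded and vanish on $[-s_1,s_1]^2$. The derivative formula for the symmetric dilation therefore gives

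$$\|\dot H\|_F^2\le Ck\,\mathcal N(s_1)\|\dot M\|^2.$$

The proof of Lemma 1(b) applies to $\dot M$, so its norm is bounded except on an event whose contribution is exponentially small. If $H_l$ are the chaos components of $H$, we get

$$\sum_l l\,\mathbb E\|H_l\|_F^2=\mathbb E\|\dot H\|_F^2\le CkI^{-j}.$$

Consequently, for a large constant $L$, the equivariant polynomial $H'=\sum_{l\le L}H_l$ satisfies $v:=\mathbb E\|H'\|_F^2\ge ckI^{-j}/2$. On the other hand, Hölder's inequality and (6) give

$$v=\mathbb E\langle H,H'\rangle\le(CkI^{-j})^{3/4}\,Ck^{-1/4}v^{1/2}.$$

Thus $v\le CkI^{-3j/2}$, a contradiction.

All the $\nu_j(h)$ therefore vanish. Since $k$ is polynomial in $I$, we conclude that $k\,\mathbb E\mathcal N(s)\to0$ for every $s>e$. ∎

## E State Evolution

A tuple $Z$ of tame tensors is *$i$-Gaussian* if

$$[\phi(Z),\phi'(Z)]=[\phi(\tilde Z),\phi'(\tilde Z)]$$

for all local maps $\phi,\phi'$ of type $i$. Here $\tilde Z$ consists of linear combinations of new independent standard Gaussian tensors, with $[\tilde Z^s,\tilde Z^t]=[Z^s,Z^t]$.

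If $X$ is a linear combination of such a tuple, then for every $\varepsilon>0$,

$$\|X\|_{(i)}\le2[X]+\varepsilon\quad\text{w.h.p.}\tag{7}$$

Indeed, testing with maps $h_{(i)}$ shows that a vanishing fraction of the normalized singular values exceed any $s>2[X]$, and Lemma 3 applies.

Call a tensor *shared* if it is a linear combination of Gaussian inputs other than $G_1,\dots,G_N$. Given shared $Z_i^0,W_i$ and local maps $f_i^t$ of type $i$, define

$$F_i^t=f_i^t(Z_i^0,\dots,Z_i^t),\qquad Z_i^{t+1}=W_i+\sum_{j\ne i}F_j^t.\tag{8}$$

All these tensors are tame.

**Lemma 4.** Suppose that $\partial_sf_i^t$, evaluated at the iterates, is centered for all $i$ and all $s\le t<T$. Put $Z_i=(Z_i^0,\dots,Z_i^T)$.

(a) Let $X$ be a linear combination of shared tensors and of the $F_j^t$ with $j\ne i$ and $t<T$. For every local or polynomial map $\phi$ of type $i$,

$$[X,\phi(Z_i)]=\sum_s\tau(\partial_s\phi)\,[X,Z_i^s].\tag{9}$$

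The map $\phi$ may have additional independent Gaussian arguments.

(b) The tuple $Z_i$ is $i$-Gaussian.

(c) For $s,t<T$, $i\ne j$ and shared $W$, we have $[F_i^t,F_j^s]=[F_i^t,W]=0$.

*Proof.* Condition on the multipliers and on any additional arguments. Then $X$ has mean zero. With $g_u=ug+\sqrt{1-u^2}\,g'$ for an independent copy $g'$, the Gaussian covariance identity reads

$$\mathbb E\langle X,\phi(Z_i)\rangle=\sum_G\int_0^1\mathbb E\operatorname{Tr}\big[\partial_G(\phi(Z_i))(g)\;\partial_GX(g_u)^\top\big]\,du.\tag{10}$$

The sum is over the input tensors $G$.

By the chain rule, $\partial_GZ_i^s$ and $\partial_GX$ are linear combinations of alternating words that do not begin with type $i$. If $G$ is shared, all letters are centered and the word may be empty. If $G=G_k$, the last letter has type $k$ and all others are centered. This also holds at $g_u$, which has the same law as $g$.

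Let $w,w'$ be two such words for the same $G$. In $ww'^\top$, repeatedly merge the middle letters when their types agree, and split off the trace of the merged letter. The result is a scalar plus a combination of alternating words of centered letters, none of which is a single letter of type $i$. By Lemma 2, each such word $v$ satisfies $\tau(Jv)=0$ for all $J\in\overline{\mathscr A_i}$. Hence

$$\tau(Jww'^\top)=\tau(J)\,\tau(ww'^\top).$$

Apply this with $J=\partial_s\phi$ and compare with (10) for $\langle X,Z_i^s\rangle$. This produces the right side of (9).

The remaining terms come from the explicit dependence of $\phi$ on $G_i$. For $G=G_i$, the word $w'$ ends with type $i$ and has at least two letters. These terms thus have the form $\tau(Jv)$, with $J$ of type $i$ and $v$ a nonempty alternating word of centered letters that begins with another type. They vanish, which proves (a). Taking $\phi=f_i^t$ gives (c).

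For (b), first let $\phi,\phi'$ be polynomial maps. The gradient $\chi_s$ of $\langle\phi,\phi'\rangle$ in the $s$-th argument is again a polynomial map of type $i$. Differentiate $d^{-1}\mathbb E\langle\phi,\phi'\rangle$ along $Z_i\cos u+\tilde Z\sin u$. By (9) for $Z_i$ and Gaussian integration by parts for $\tilde Z$, the derivative tends to

$$\sum_{s,t}(-\sin u\cos u+\cos u\sin u)\,\tau(\partial_t\chi_s)\,[Z_i^s,Z_i^t]=0.$$

It is uniformly bounded, so we may integrate over $[0,\pi/2]$. Finally, polynomial maps approximate local maps in $\|\cdot\|_{(i)}$, uniformly when the arguments, $G_i$ and the multipliers have bounded norms. ∎

## F Proof of Theorem 1

We prove each conclusion for all components with the given polar factors $E_i=\mathbf U_i\mathbf V_i^\top$. We may therefore realize the $E_i$ in any way that preserves their joint law.

### F.1 A smoothed projection onto the subdifferential

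Work in unfolding $i$ and drop the index. Fix a small $\eta>0$. Choose continuous $\chi,\psi:\mathbb R\to[0,1]$ with $\chi\psi=0$, such that $\{\chi=1\}$ and $\{\psi=1\}$ are half-lines of semicircle measure $\rho+\eta$ and $1-\rho-2\eta$. Choose $\bar\chi,\bar\psi$ in the same way with $\beta\rho$ in place of $\rho$. Put

$$\Xi=\chi(a)\,G\,\bar\chi(b),\qquad\Psi X=\psi(a)\,X\,\bar\psi(b).$$

Let $E$ be the polar factor formed from the top $r$ singular pairs of $\Xi$, with ties resolved uniformly at random. Since $\Xi$ is orthogonally invariant on both sides, $E$ has the required law. The factors for different $i$ are independent.

In the eigenbases of $a$ and $b$, the matrix $\Xi$ contains w.h.p. a standard Gaussian block with $r$ rows and at least $(\beta\rho+\eta/2)n$ columns. Its $r$-th singular value thus exceeds $c_\eta\sqrt n$ w.h.p.

Take a smooth, odd, nondecreasing $\varphi$ that equals $1$ on $[c_\eta,\infty)$, and set $\tilde E=\varphi_{(i)}(\Xi)$. W.h.p., $\tilde E$ is $\sqrt nE$ plus a matrix of rank at most $4\eta m$ and norm at most $\sqrt n$, whose singular vectors are orthogonal to those of $E$.

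Let $h$ be odd and $C^1$, with $|h|\le1$, $0\le h'\le1$, and $|h(s)-\min(s,1)|\le\eta$ for $s\ge0$. For $0<\gamma\le\theta$, put $h^\gamma(s)=\gamma h(s/\gamma)$ and define the local map

$$\Pi(z)=\theta\tilde E+\Psi\,h^\gamma_{(i)}(\Psi z).$$

Since $2h^\gamma-\mathrm{id}$ is 1-Lipschitz and $0\preceq\Psi\preceq\mathrm{Id}$,

$$\|\Pi(z)-\Pi(z')\|_F^2\le\langle\Pi(z)-\Pi(z'),z-z'\rangle.\tag{11}$$

Let $P,Q$ project onto the orthogonal complements of the column and row spaces of $E$. Define

$$\Pi^0(z)=\theta\sqrt nE+\operatorname{clip}_{\gamma\sqrt n}(PzQ),$$

where $\operatorname{clip}$ caps the singular values. For $\gamma=\theta$, this is the Euclidean projection onto $\theta\sqrt n\,\partial\|\mathbf A^*\|_*$.

If $z$ is $i$-Gaussian with $[z]=1$, then w.h.p.

$$\|\Pi(z)-\Pi^0(z)\|_F\le C\sqrt{\eta d},\tag{12}$$

where $C$ depends only on $\rho$, $\beta$ and an upper bound for $\theta$. The errors from $\tilde E$ and $h$ clearly have this size. For the two occurrences of $\Psi$, note that $\|z\|_{(i)}\le3$ by (7), and that $P-\psi(a)$ has rank $O(\eta m)$. If $\beta>0$, then $Q-\bar\psi(b)$ also has rank $O(\eta m)$, which suffices. If $\beta=0$, the errors from right multiplication are at most $\|z(\mathrm{Id}-\bar\psi(b))\|_F$, because $h^\gamma_{(i)}(\Psi z)$ is $\Psi z$ multiplied on the left by a contraction. That norm is $O(\sqrt{\eta d})$ since $z$ is $i$-Gaussian.

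For a new standard Gaussian tensor $z$, put $p=[z,\Pi(z)]$ and $q=[\Pi(z)]^2$. These are continuous in $(\theta,\gamma)$. By (12), they are within $O(\sqrt\eta)$ of

$$p^0=(1-\rho)\int s\min(s,\gamma)\,d\pi,\qquad q^0=\rho\theta^2+(1-\rho)\int\min(s,\gamma)^2\,d\pi.$$

For $\gamma=\theta$, direct calculation gives

$$D(\theta)=1-2p^0+q^0,\qquad q^0-p^0=\tfrac12\theta D'(\theta).\tag{13}$$

In particular, $p^0=q^0=1-\delta$ at $\gamma=\theta=\theta^*$. All parameters below are near this point, so $0<p<1$.

### F.2 A contracting iteration

For positive numbers $\xi_i,\sigma_i$, run (8) from shared tensors with $[Z_i^0]=\sigma_i$, using

$$F_i^t=\xi_i\big(\sigma_i\Pi_i(Z_i^t/\sigma_i)-p_iZ_i^t\big).\tag{14}$$

Put $\Delta_i^t=Z_i^{t+1}-Z_i^t$ and $\kappa_j=\xi_j^2p_j(1-p_j)$. Let $\Gamma$ be the $N\times N$ matrix with entries $\kappa_j\mathbf 1_{i\ne j}$.

**Lemma 5.** Suppose that for every $i$,

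$$\sigma_i^2=[W_i]^2+\sum_{j\ne i}\xi_j^2(q_j-p_j^2)\sigma_j^2.\tag{15}$$

Then Lemma 4 applies at all times, $[Z_i^t]=\sigma_i$, and

$$[F_j^{t+1}-F_j^t]^2\le\kappa_j[\Delta_j^t]^2,\qquad[\Delta_i^{t+1}]^2\le\sum_j\Gamma_{ij}[\Delta_j^t]^2.\tag{16}$$

*Proof.* Suppose that Lemma 4 applies with $T=t$ and that $[Z_i^t]=\sigma_i$. Gaussianity and the definition of $p_i$ give $[Z_i^t,F_i^t]=0$. By (9), the derivative of $f_i^t$ is centered. So Lemma 4 applies with $T=t+1$, and its part (c) together with (15) gives $[Z_i^{t+1}]=\sigma_i$.

Correlated standard Gaussian tensors $z,z'$ satisfy $[\Pi(z)-\Pi(z'),z-z']=p[z-z']^2$. By (11),

$$[\Pi(z)-\Pi(z')-p(z-z')]^2\le p(1-p)[z-z']^2.$$

This gives the first inequality in (16). The second follows from Lemma 4(c). ∎

### F.3 Recovery when $\sum_i\delta_i<1$

**Parameters.** Set $\theta_i=\theta_i^*$ and $\alpha_i=(1-\delta_i)^{-1/2}$, so that $\lambda_i=\alpha_i\theta_i$. Since $D_i'(\theta_i)=0$, the measure $\pi_i$ has mass above $\theta_i$. Hence $\alpha_i^2q_i^0$ increases strictly to $1$ as $\gamma_i\uparrow\theta_i$.

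Choose $y<1$ close to $1$, and then $\eta$ small. The intermediate value theorem gives $\gamma_i<\theta_i$ with $\alpha_i^2q_i=y$ for all $i$, and with $p_i,q_i$ as close to $1-\delta_i$ as we wish. We can therefore arrange

$$\sum_i(1-p_i)<1,\qquad\sum_i(1-p_i^2/q_i)<1.$$

Take $\xi_i=1/p_i$, $\sigma_i=\alpha_ip_i$, and a common $W_i=W$ with

$$[W]^2=y\Big(1-\sum_j(1-p_j^2/q_j)\Big).$$

Then (15) holds and $\kappa_i=1/p_i-1$. The vector $(p_i)$ satisfies $(\Gamma p)_i=\sum_{j\ne i}(1-p_j)<p_i$. Thus $\|\Gamma^t\|\le C\vartheta^{2t}$ for some $\vartheta<1$.

**A linear second phase.** Use (14) up to a time $T$ to be chosen. Let $\omega_i=\tau(\Psi_i)$ and $J_i=\Psi_i/\omega_i-\mathrm{Id}$. For $t>T$, use

$$F_i^t=F_i^T+J_i(Z_i^t-Z_i^T).$$

All partial derivatives remain centered. Gaussian integration by parts gives $p_i=\tau(\partial\Pi_i)\le\tau(\Psi_i^2)\le\omega_i$. Therefore $\tau(J_i^2)\le1/\omega_i-1\le\kappa_i$, and by Lemma 4 the inequalities (16) continue to hold. By (7), for every fixed $t$,

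$$\|\Delta_i^t\|_{(i)}\le C\vartheta^t\quad\text{w.h.p.},\tag{17}$$

with $C$ independent of $t$ and $T$. For $t\ge T$ we also have $\Delta^{t+1}=\mathbf B\Delta^t$, where $\mathbf B$ is the block operator with blocks $J_j\mathbf 1_{i\ne j}$.

**The second phase converges at finite $I$.** We claim that $\|\mathbf B^{s_0}\|\le1/2$ w.h.p. for some constant $s_0$. We use the decomposition underlying Haagerup-type inequalities (Ricard and Xu 2006).

Complete the algebra generated by the $J_j$ in the inner product $\tau(x^\top x')$, and let the $J_j$ act by left multiplication. Let $P_j$ project onto the closed span of the alternating words of centered letters that begin with type $j$. By Lemma 2, the $P_j$ are mutually orthogonal. Moreover, $\ell_j=J_j(1-P_j)$ has range inside that of $P_j$, and $\|\ell_j\|^2=\tau(J_j^2)\le\kappa_j$. Thus

$$J_j=\ell_j+P_jJ_jP_j+\ell_j^\top.$$

Split the limiting block operator accordingly as $\mathbf L+\mathbf M+\mathbf R$. Orthogonality gives $\mathbf{RL}=\mathbf{RM}=\mathbf{ML}=\mathbf M^2=0$. Its $s$-th power is therefore a sum of $2s+1$ terms of the forms $\mathbf L^a\mathbf R^{s-a}$ and $\mathbf L^a\mathbf M\mathbf R^{s-1-a}$.

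Since $\|(\mathbf Lx)_i\|^2\le\sum_j\Gamma_{ij}\|x_j\|^2$, we have $\|\mathbf L^a\|\le C\vartheta^a$. The same bound holds for $\mathbf R^a$, whose transpose is $\operatorname{diag}(\ell_j)\,\mathbf L^{a-1}(\mathbf 1_{i\ne j})_{ij}$. Hence the $s$-th power has norm at most $Cs\vartheta^s$.

This bounds all limiting moments of the blocks of $\mathbf B^s$. Lemma 3(b) transfers the norm bound to these blocks, and the claim follows by taking $s$ large.

The event in the claim depends only on the multipliers, and $\|\mathbf B\|\le C$ always. On this event the iterates converge to limits $Z_i^\infty$ and $F_i^\infty$. The tail

$$\sum_{t\ge T+s}\Delta^t=(\mathrm{Id}-\mathbf B)^{-1}\mathbf B^s\Delta^T$$

has $C_T2^{-s/s_0}$-regular blocks. Apply Lemma 1(a) to this tail and (17) to the $s$ preceding terms. Choosing first $T$ and then $s$ large gives

$$\|Z_i^\infty-Z_i^T\|_{(i)}<\omega_i\alpha_i(\theta_i-\gamma_i)\quad\text{w.h.p., for all }i.\tag{18}$$

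**The certificate.** Put $Y=W+\sum_jF_j^\infty$. For every $i$,

$$Y=Z_i^\infty+F_i^\infty=\alpha_i\Pi_i(Z_i^T/\sigma_i)+\omega_i^{-1}\Psi_i(Z_i^\infty-Z_i^T)=\lambda_i\tilde E_i+\Psi_i\Omega_i,$$

where $\|\Omega_i\|_{(i)}<\lambda_i$ by (18). Since $\chi\psi=\bar\chi\bar\psi=0$, the last two summands have orthogonal column spaces and orthogonal row spaces. Hence

$$\Phi_i^\star Y\in\lambda_i\sqrt{n_i}\,\partial\|\mathbf A_i^*\|_*\quad\text{for every }i,$$

and the true components solve (2).

**Uniqueness.** Any solution satisfies $\langle\Phi_i^\star Y,\hat{\mathbf A}_i\rangle=\lambda_i\sqrt{n_i}\|\hat{\mathbf A}_i\|_*$ for each $i$. The column space of $\hat{\mathbf A}_i$ therefore lies in the top singular space of $\Phi_i^\star Y$, which lies in the range of $\chi(a_i)$.

Thus $H_i=\Phi_i(\hat{\mathbf A}_i-\mathbf A_i^*)$ satisfies $\Psi_iH_i=0$ and $\sum_iH_i=0$. It follows that $(\mathbf BH)_i=-\sum_{j\ne i}H_j=H_i$. Since $\|\mathbf B^{s_0}\|<1$, we get $H=0$. This proves (a). ∎

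### F.4 Failure when $\sum_i\delta_i>1$

Take $\gamma_i=\theta_i$, and write $u_i=1-p_i$, $u=\sum_iu_i$ and $\xi_i=1/(u-u_i)$. If $u>1$, then

$$\sum_j\Gamma_{ij}(u-u_j)=\sum_{j\ne i}u_j\,\frac{1-u_j}{u-u_j}<u-u_i,$$

so $\Gamma$ has spectral radius less than one. At the limiting values $p_i=q_i=1-\delta_i$, we have $u>1$, and the matrix in (15) equals $\Gamma$.

Choose $\theta_i$ slightly larger than $\theta_i^*$, and then $\eta$ small. By continuity, $u>1$ and both matrices have spectral radius less than one. By (13), $q_i-p_i$ exceeds a positive constant independent of $\eta$.

For a shared standard Gaussian tensor $W$, set $W_1=W/u_1$, $W_2=-W/u_2$, and $W_i=0$ otherwise. Then $\sum_iu_iW_i=0$, and the Neumann series solves (15) with all $\sigma_i>0$. Run (14) and put

$$H_i^t=Z_i^t-\sigma_i\Pi_i(Z_i^t/\sigma_i)=u_iZ_i^t-F_i^t/\xi_i.$$

By (8),

$$\sum_iH_i^t=\sum_j(F_j^{t-1}-F_j^t)/\xi_j.$$

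So (16) gives $[\sum_iH_i^t]\to0$ as $t\to\infty$.

Let $\mathcal D_i$ be the directional derivative of $\sqrt{n_i}\|\cdot\|_*$ at $\mathbf A_i^*$. It is the support function of $\sqrt{n_i}\,\partial\|\mathbf A_i^*\|_*$, and it is $\sqrt d$-Lipschitz. Because $\Pi_i^0$ is a Euclidean projection,

$$\theta_i\,\mathcal D_i\big(z-\Pi_i^0(z)\big)=\langle\Pi_i^0(z),z-\Pi_i^0(z)\rangle.$$

Use this with $z=Z_i^t/\sigma_i$. By (12) and Lemma 4(b), for small $\eta$ and each fixed $t$, w.h.p.

$$\mathcal D_i(H_i^t)\le\sigma_id\Big(\frac{p_i-q_i}{\theta_i}+C\sqrt\eta\Big)\le-cd,$$

with $c>0$ independent of $t$.

Fix $t$ so large that $[\sum_iH_i^t]<c/2$, and subtract $\sum_iH_i^t$ from $H_1^t$. The resulting directions sum to zero, and w.h.p. each has a negative directional derivative. A sufficiently small step preserves $\mathcal X$ and strictly decreases every nuclear norm. This proves (b). ∎

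## References

- Amelunxen, D.; Lotz, M.; McCoy, M. B.; Tropp, J. A. 2014. Living on the edge: phase transitions in convex programs with random data. arXiv:1303.6672.
- Bayati, M.; Lelarge, M.; Montanari, A. 2015. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* 25.
- Bonzom, V. 2016. Large $N$ limits in tensor models: towards more universality classes of colored triangulations in dimension $d\ge2$. arXiv:1603.03570.
- Chandrasekaran, V.; Sanghavi, S.; Parrilo, P. A.; Willsky, A. S. 2011. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21.
- Charlesworth, I.; Collins, B. 2021. Matrix models for $\varepsilon$-free independence. *Arch. Math.* 116.
- Chen, C.-F.; Garza-Vargas, J.; Tropp, J. A.; van Handel, R. 2024. A new approach to strong convergence. arXiv:2405.16026.
- Chen, C.-F.; Garza-Vargas, J.; van Handel, R. 2024. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.
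- Dartois, S.; Male, C.; Nechita, I. 2023. The $\mathfrak S_k$-circular limit of random tensor flattenings. arXiv:2307.11439.
- Donoho, D.; Gavish, M. 2014. Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.* 42.
- Haagerup, U.; Pisier, G. 1993. Bounded linear operators between $C^*$-algebras. *Duke Math. J.* 71.
- Li, C.; Khan, M. E.; Sun, Z.; Niu, G.; Han, B.; Xie, S.; Zhao, Q. 2020. Beyond unfolding: exact recovery of latent convex tensor decomposition under reshuffling. *AAAI*. arXiv:1805.08465.
- Ma, J.; Ping, L. 2017. Orthogonal AMP. *IEEE Access* 5.
- McCoy, M. B.; Tropp, J. A. 2013. The achievable performance of convex demixing. arXiv:1309.7478.
- Mu, C.; Huang, B.; Wright, J.; Goldfarb, D. 2014. Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870.
- Nechita, I.; Park, S.-J. 2025. Tensor free probability theory: asymptotic tensor freeness and central limit theorem. arXiv:2504.01782.
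- Ricard, É.; Xu, Q. 2006. Khintchine type inequalities for reduced free products and applications. *J. Reine Angew. Math.* 599.
- Tomioka, R.; Hayashi, K.; Kashima, H. 2010. Estimation of low-rank tensors via convex optimization. arXiv:1010.0789.
- Tomioka, R.; Suzuki, T. 2013. Convex tensor decomposition via structured Schatten norm regularization. arXiv:1303.6370.
- Wimalawarne, K.; Sugiyama, M.; Tomioka, R. 2014. Multitask learning meets tensor factorization: task imputation via convex optimization. *NIPS*.
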